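# Last-Iterate Convergence When CFR⁺ Learns Its Own Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation CFR⁺ (RTCFR⁺) regularizes an extensive-form game (EFG) toward a reference strategy, runs CFR⁺ on a perturbed version of the result, and periodically overwrites the reference. We ask what happens if the reference is instead *learned*, by a second copy of Regret Matching⁺ (RM⁺) at each information set. This gives a single-loop algorithm with no perturbation, predictions, restarts or step sizes. We prove that in every two-player zero-sum EFG, for every positive regularization weight and all initial regrets, its current strategy converges to an exact Nash equilibrium. Its regrets stay bounded, so the average strategy converges at rate $O(1/T)$. The closest known guarantees for step-size-free RM-based CFR require predictions and an equilibrium that reaches every information set. Against arbitrary losses, the regret is nearly linear in their squared variation, which gives $O(\log^{1+\varepsilon}T)$ regret in multiplayer general-sum EFGs. The usual regret bounds cannot explain these results: replacing the second learner by AdaGrad can destroy convergence in rock-paper-scissors.

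## 1 Introduction

Extensive-form games (EFGs) describe sequential interaction under imperfect information. Large instances are usually solved by Counterfactual Regret Minimization (CFR) [Zinkevich et al., 2007], which places a local learner at every information set (infoset). In CFR⁺ [Tammelin, 2014], that learner is Regret Matching⁺ (RM⁺), which has no step size. The average strategy of CFR⁺ approaches the set of Nash equilibria (NEs), but its current strategy is observed to cycle [Lee et al., 2021; Cai et al., 2025].

The Reward Transformation (RT) framework [Pérolat et al., 2021] counters cycling by penalizing the distance to a reference strategy. Meng et al. [2023] prove that CFR⁺ converges in the last iterate in the penalized game, provided that the reference is fixed and every action has probability at least $\gamma>0$. Their algorithm RTCFR⁺ overwrites the reference and halves $\gamma$ every $T_u$ iterations. They do not analyze the effect of stopping the inner loop early, and they leave open how to adjust these parameters automatically.

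However, the penalty is also a convex loss for the reference, and RM⁺ minimizes convex losses without tuning. This suggests a question:

> *If the reference is updated by RM⁺ too, at every iteration, does CFR⁺ converge in the last iterate to an NE of the original game?*

We call this algorithm Learned-Reference CFR⁺ (LRCFR⁺), and we show that the answer is yes in every two-player zero-sum EFG. Moreover, both players' regrets are bounded by a constant. The closest results are those of Zhang et al. [2025] and Sullins and Kash [2026], who modify *predictive* RM⁺ and assume an NE under which each player's own actions reach all of that player's infosets. LRCFR⁺ uses unmodified RM⁺, needs no assumption on the equilibria, and converges to a single NE.

Specifically, the proof has two difficulties. First, standard regret bounds give only $S^2\lesssim R$, where $R$ and $S$ measure the accumulated regrets of the strategy and the reference. This does not bound either quantity. We supply a reverse inequality. An RM⁺ learner cannot move without increasing its regret norm, and the reference must follow the strategy, so $S$ grows almost as fast as $R$. Second, infosets that no equilibrium reaches may accumulate large regrets, and their values affect their ancestors. We show that a learner with large regrets changes these values so smoothly that its effect is harmless.

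## 2 Preliminaries

**Extensive-form games.** All games are finite and have perfect recall. Player $i$ has infosets $\mathcal I_i$, and infoset $I$ has actions $A(I)$. The player's next infosets after taking action $a$ at $I$ form the set $C(I,a)$. We write $d=\max_I|A(I)|$.

**Strategies.** A behavioral strategy assigns a distribution $\sigma(I)$ to each infoset. Its sequence form is $x(I,a)=\pi^x(I)\sigma(I,a)$, where $\pi^x(I)$ is the product of the player's own action probabilities on the path to $I$. These vectors form a polytope $\mathcal X_i$. They also have a coordinate equal to $1$ for the empty sequence, where all regret vectors below are set to zero.

**Nash equilibrium.** A two-player zero-sum EFG is the problem
$$\min_{x_0\in\mathcal X_0}\max_{x_1\in\mathcal X_1}x_0^\top Ax_1 .\tag{1}$$
The players' losses are $\ell_0=Ax_1$ and $\ell_1=-A^\top x_0$. Define
$$\Psi(x,z)=\sum_i\langle\ell_i,x_i-z_i\rangle=x_0^\top Az_1-z_0^\top Ax_1 .$$
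The exploitability of $x$ is $\mathrm{Gap}(x)=\max_z\Psi(x,z)$, and the NEs are its zeros. If $z$ is an NE, then $\Psi(x,z)\ge0$ for all $x$.

**Regret.** For one player, let
$$\mathrm{Reg}^T=\max_z\sum_{t\le T}\langle\ell^t,x^t-z\rangle,\qquad V_T=\sum_{t<T}\|\ell^{t+1}-\ell^t\|^2 .$$
In (1), the exploitability of the average profile is the sum of the two regrets divided by $T$.

**Regret Matching⁺.** An RM⁺ learner stores $\theta^t\ge0$ and plays $\sigma^t=\theta^t/\|\theta^t\|_1$, or the uniform distribution if $\theta^t=0$. Given a utility vector $u^t$, it sets
$$m^t=u^t-\langle u^t,\sigma^t\rangle\mathbf 1,\qquad\theta^{t+1}=[\theta^t+m^t]^+ .\tag{2}$$
A constant step size would only rescale $\theta^1$ [Meng et al., 2023], so we omit it.

**Notation.** Unmarked norms are Euclidean, and $\Delta w^t=w^{t+1}-w^t$. The symbol $\lesssim$ hides a constant that may depend on the game, the regularization weight, the initial regrets and a parameter $\varepsilon$, but never on time. For arbitrary losses, the constant depends on them only through a bound on their norms.

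## 3 Problem Statement

In a normal-form game, RTCFR⁺ treats the reference $r$ in the following objective as fixed data. We make it a decision variable:
$$\min_{x_0,r_0}\ \max_{x_1,r_1}\ x_0^\top Ax_1+\frac\mu2\|x_0-r_0\|^2-\frac\mu2\|x_1-r_1\|^2 .\tag{3}$$
For every $\mu>0$, the saddle points of (3) are the pairs with $x=r$ an NE of (1). Thus the penalty causes no bias. You and Mallada [2020] use this augmentation to make continuous-time gradient flows converge.

The objective (3) is not strongly convex-concave, so the analysis of Meng et al. does not apply. In addition, each RM⁺ learner chooses its own effective step size, and convergence depends on how these choices compare (Section 5).

In an EFG, we charge the penalty at each infoset and pass it up the tree, as in Farina et al. [2019]. Meng et al. instead measure distance in sequence form. The two choices coincide in normal-form games.

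## 4 Last-Iterate Convergence of CFR⁺ with a Learned Reference

**Learned-Reference CFR⁺ (LRCFR⁺).** Each infoset $I$ has two RM⁺ learners. The first stores $\theta_I^t$ and outputs the played strategy $\sigma^t(I)$. The second stores $\omega_I^t$ and outputs the reference $r^t(I)$. Let $e^t(I)=\sigma^t(I)-r^t(I)$. After observing $\ell^t$, the player computes, from the leaves upward,
$$\begin{aligned}
v^t(I,a)&=-\ell^t(I,a)+\sum_{I'\in C(I,a)}y^t(I'), &
y^t(I)&=\langle v^t(I),\sigma^t(I)\rangle-\tfrac\mu2\|e^t(I)\|^2,\\
m^t(I)&=v^t(I)-\mu e^t(I)-\langle v^t(I)-\mu e^t(I),\sigma^t(I)\rangle\mathbf 1, &
\theta_I^{t+1}&=[\theta_I^t+m^t(I)]^+,\\
n^t(I)&=\mu e^t(I)-\mu\langle e^t(I),r^t(I)\rangle\mathbf 1, &
\omega_I^{t+1}&=[\omega_I^t+n^t(I)]^+ .
\end{aligned}\tag{4}$$
All players update simultaneously, with one loss evaluation per iteration. We write $x^t$ for the sequence form of $\sigma^t$.

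**Theorem 4.1** (Proof is in Appendix B). *Suppose both players of a zero-sum EFG follow (4), with any $\mu>0$ and any $\theta_I^1,\omega_I^1\ge0$. Then:*

1. *$x^t$ converges to an NE of (1).*
2. *Both regrets are bounded above uniformly in $T$, so the average profile has exploitability $O(1/T)$.*
3. *If some NE $z$ has $\pi^z(I)>0$ for all $I$, as in every normal-form game, then $\sum_t\mathrm{Gap}(x^t)^2<\infty$.*

**Theorem 4.2** (Proof is in Appendix B). *Suppose one player follows (4), with all initial regret vectors nonzero, against any bounded losses. Then for every $\varepsilon>0$,*
$$\mathrm{Reg}^T\lesssim\min\{\sqrt T,\ (1+V_T)^{1+\varepsilon}\}.$$
*If all players of a multiplayer general-sum EFG follow (4), from any initial regrets, then each has regret $O(\log^{1+\varepsilon}T)$.*

**Proof sketch.** In the following lemmas, the initial regret vectors are nonzero and the losses are bounded. The first lemma collects elementary properties of RM⁺; Appendix A gives their sources.

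**Lemma 4.3** (Proof is in Appendix C.1). *In (2), let $p^t=\Delta\theta^t$, $R_t=\|\theta^t\|$ and $s_t=\|p^t\|/R_{t+1}$.*

*(a) We have $p^t\ge m^t$ and*
$$\|p^t\|^2\le\langle m^t,p^t\rangle\le R_{t+1}^2-R_t^2=2\langle m^t,p^t\rangle-\|p^t\|^2\le\|m^t\|^2 .$$

*(b) Both $s_t^2$ and $\|\Delta(\theta^t/R_t)\|^2$ are at most $2\log(R_{t+1}/R_t)$. Also, $\|\Delta\sigma^t\|\le(1+\sqrt d)s_t$.*

*(c) For $k>2$ and $\Lambda>0$, we have $\sum_{t:R_t\ge\Lambda}\langle m^t,p^t\rangle/R_{t+1}^k\le2\Lambda^{2-k}/(k-2)$.*

Next, disagreement between the two learners reduces the player's regret.

**Lemma 4.4** (Proof is in Appendix C.2). *For every $z\in\mathcal X_i$,*
$$\langle m^t+n^t,z\rangle=\langle\ell^t,x^t-z\rangle+\frac\mu2\sum_{I\in\mathcal I_i}\big(\pi^{x^t}(I)+\pi^z(I)\big)\|e^t(I)\|^2 .$$

Fix a horizon $T$ and define
$$R_I=\|\theta_I^{T+1}\|,\qquad S_I=\|\omega_I^{T+1}\|,\qquad Q_I=\sum_{t\le T}\|e^t(I)\|^2 .$$
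Call an action $a$ *active at $t$* if $\theta_I^{t+1}(a)>0$. The *active variation* at $I$ is
$$W_I=\sum_{t<T}\ \sum_{a\text{ active at }t\text{ or }t+1}\big(\Delta m^t(I,a)\big)^2 .$$

**Lemma 4.5** (Proof is in Appendix C.3). *For every $\varepsilon>0$, we have $R_I\lesssim(1+W_I)^{1/2}S_I^{1+\varepsilon}$.*

This is the central step. When $m^t$ varies slowly, the angular bound in Lemma 4.3(b) is almost an equality for the first learner. Unless $S_I$ is already large, the second learner makes nearly the same movements, so the same bound forces its norm to grow by nearly the same factor.

**Lemma 4.6** (Proof is in Appendix C.4). *We have $W_I\lesssim1+V_T+\log(2+R_I+S_I)$.*

The regret norms at other infosets do not appear in this bound. That is why no perturbation or reach assumption is needed.

To see how the lemmas combine, consider a zero-sum normal-form game and let $M=2+\sum_I(R_I+S_I)$. Lemma 4.4 at an NE gives $Q_I\lesssim M$. Lemma 4.3 gives $S_I^2\lesssim1+Q_I$ and $V_T\lesssim\log M$. The last two lemmas then give $M\lesssim M^{(1+\varepsilon)/2}\sqrt{\log M}$, so $M$ is bounded.

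**Discussions.** LRCFR⁺ removes $\gamma$ and $T_u$ from RTCFR⁺. The weight $\mu$ remains and affects the constants, but every positive value works. The constants in Theorem 4.1 also depend on the game's equilibrium structure, and part 1 gives no rate. Our results concern exact feedback and simultaneous updates, and we make no claim about empirical speed.

## 5 Another Reference Learner Can Fail

The reference learner has regret $O(\sqrt{1+Q_I})$. This guarantee alone does not imply Theorem 4.1. Consider the AdaGrad rule
$$r^{t+1}=r^t+\eta_te^t,\qquad\eta_t=4\Big(16+\sum_{k<t}\|e^k\|^2\Big)^{-1/2},\tag{5}$$
which has a regret bound of the same order.

**Theorem 5.1** (Proof is in Appendix D). *In rock-paper-scissors, replace the reference update in (4) by (5). Start both players from $\theta^1=(K,0,0)$ and $r^1=\sigma^1$, where $K\ge1200\mu$. Then $\|\sigma^t\|\ge2/3$ for every $t$. Since the unique equilibrium strategy has norm $1/\sqrt3$, the iterates stay bounded away from the NE.*

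## 6 Conclusions

The reference in reward transformation can be learned by the same rule that learns the strategy. Doing so gives last-iterate convergence and constant regret in every two-player zero-sum EFG, and nearly logarithmic regret in general-sum EFGs. The reason is that the two RM⁺ learners convert movement into regret growth at the same rate. Last-iterate rates and alternating updates remain open for this algorithm.

## A Related Work

**Removing the bias of regularization.** Earlier methods shrink the regularizer [Liu et al., 2023], overwrite the reference periodically [Pérolat et al., 2021; Meng et al., 2023; Abe et al., 2024], or overwrite it after an exploitability test [Ren et al., 2025]. Others let it trail the strategy by an averaging rule [Sokota et al., 2023; Maidment et al., 2026; Savcı, 2026]. The objective (3) appears in You and Mallada [2020]. Our contribution is its analysis under RM⁺ and CFR⁺.

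**Fast convergence of RM algorithms.** Farina et al. [2023] and Cai et al. [2025] analyze stabilized variants that have a step size. Zhang et al. [2025] introduce a scale-invariant extragradient variant, and Sullins and Kash [2026] replace its extra evaluation by a prediction. Both treat CFR under the reach condition in part 3 of Theorem 4.1. Li and Huang [2026] study linear rates for this family. Unlike these scale-invariant algorithms, LRCFR⁺ is invariant only when $\mu$ is rescaled with the payoffs and initial regrets.

**Variation bounds.** Bounds in terms of $V_T$ usually come from optimism [Syrgkanis et al., 2015]. In general-sum games, optimistic methods attain polylogarithmic regret [Daskalakis et al., 2021] and even constant regret [Liu et al., 2026; Soleymani and Piliouras, 2026]. Theorem 4.2 does not match the constant bounds. It shows that a nearly logarithmic bound is available from prediction-free RM⁺ learners.

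**Proof ingredients.** Monotonicity of the regret norm is known; see Zhang et al. [2025]. The movement bound in Lemma 4.3(b) appears, for their variant, in Sullins and Kash [2026]. Our Lemma 4.5 rests on an approximate converse to it. Nonnegativity of the one-step gain in Appendix C.4 is due to Burch et al. [2019]. Dewasurendra and Jayawardhana [2026] bound the regret of a single RM⁺ learner by temporal variation using summation by parts.

## B Proof of Theorems 4.1 and 4.2

**Zero initial regrets.** In self-play, we may assume that all initial regret vectors are nonzero. Indeed, a vector that becomes nonzero stays nonzero by Lemma 4.3(a). If a vector stays zero forever, its instantaneous regrets are nonpositive with mean zero, so they vanish. Replacing it by $\mathbf 1$ then changes no strategy. It remains to discard finitely many iterations, which changes the regrets by a constant.

**A consequence of the lemmas.** Lemma 4.3(a), applied to $\omega_I$, gives $S_I^2\lesssim1+Q_I$. With $X=2+R_I+S_I$, Lemmas 4.5 and 4.6 give
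$$X\lesssim(1+V_T)^{1/2}(\log X)^{1/2}(1+Q_I)^{(1+\varepsilon)/2}.$$
Bound the logarithm by a small power of $X$ and rename $\varepsilon$. For every $\varepsilon>0$, this yields
$$R_I+S_I\lesssim\big((1+V_T)(1+Q_I)\big)^{1/2+\varepsilon}.\tag{6}$$

### B.1 Proof of Theorem 4.2

Sum Lemma 4.4 over time, using $m^t\le\Delta\theta^t$ and $n^t\le\Delta\omega^t$:
$$\sum_{t\le T}\langle\ell^t,x^t-z\rangle\le\sum_I\pi^z(I)\Big(R_I+S_I-\frac\mu2Q_I\Big).$$
Lemma 4.3(a) gives $R_I+S_I\lesssim\sqrt T$. Alternatively, substitute (6) with $\varepsilon<1/2$ and maximize over $Q_I\ge0$. Each summand is then $\lesssim(1+V_T)^{(1+2\varepsilon)/(1-2\varepsilon)}$, which proves the first claim.

In a general-sum game, each loss is a Lipschitz function of the behavioral profile. Since all regret norms are $O(\sqrt T)$, Lemma 4.3(b) gives $V_T=O(\log T)$. This proves the second claim. ∎

### B.2 Proof of Theorem 4.1

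We use strict complementarity [Goldman and Tucker, 1956]: every finite zero-sum matrix game has an optimal pair in which each pure strategy either has positive probability or does strictly worse than the value against the opponent's optimal strategy.

Apply this to the game whose pure strategies are the vertices of $\mathcal X_0$ and $\mathcal X_1$. Let $z^\circ$ be the resulting NE and $\nu$ the value. Call a vertex *supported* if it has positive probability. Let $Y$ be the product of the convex hulls of the supported vertices, and let $U=\{I:\pi^{z^\circ}(I)>0\}$. Every $z\in Y$ vanishes at infosets outside $U$.

We have $\Psi(x,z^\circ)=(x_0^\top Az_1^\circ-\nu)+(\nu-z_0^{\circ\top}Ax_1)$. This is at least a positive constant times the weight of unsupported vertices in any decomposition of $x_0$ and $x_1$. Hence
$$\operatorname{dist}(x,Y)+\sum_{I\notin U}\pi^x(I)\lesssim\Psi(x,z^\circ).\tag{7}$$
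Let $\Phi_t(z)=\langle\theta^t+\omega^t,z\rangle$, summed over both players. Lemmas 4.3(a) and 4.4 give
$$\Phi_{t+1}(z)-\Phi_t(z)\ge\Psi(x^t,z)+\frac\mu2\sum_I\pi^z(I)\|e^t(I)\|^2 .\tag{8}$$

**Bounded regret.** Let $M=2+\sum_{I\in U}(R_I+S_I)$. Summing (8) at $z^\circ$ gives
$$\sum_{t\le T}\Psi(x^t,z^\circ)+\sum_{I\in U}Q_I\lesssim M.\tag{9}$$
The identity $\Delta x^t(I)=\pi^{x^t}(I)\Delta\sigma^t(I)+\Delta\pi^{x^t}(I)\,\sigma^{t+1}(I)$ and induction from the root give
$$\|\Delta x^t\|^2\lesssim\sum_I\pi^{x^t}(I)^2\|\Delta\sigma^t(I)\|^2 .$$
Sum this over $t\le T$. By Lemma 4.3(b), the terms with $\|\theta_I^t\|\le M$ contribute $O(\log M)$. Every other term has $I\notin U$ and $\|\Delta\sigma^t(I)\|\lesssim1/M$. By (7) and (9), these terms contribute $O(1)$.

Thus $V_T\lesssim\log M$ for both players. Now (6) with $\varepsilon=1/4$ and (9) give $M\lesssim(M\log M)^{3/4}$. Therefore $M$ and $V_T$ are bounded uniformly in $T$, and Theorem 4.2 proves part 2.

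**Last-iterate convergence.** For $I\in U$, the norms of $\theta_I^t$ and $\omega_I^t$ are nondecreasing and bounded. By Lemma 4.3(a) and (9), the sequences $\Delta\theta_I^t$, $\Delta\omega_I^t$ and $e^t(I)$ are square-summable. Also, $\Psi(x^t,z^\circ)\to0$.

Let $\bar x$ be a cluster point of $(x^t)$. By (7), $\bar x\in Y$. For $z\in Y$, the left side of (8) tends to zero, so $\Psi(\bar x,z)\le0$. In particular, for every supported vertex $z_1$,
$$\bar x_0^\top Az_1\le z_0^{\circ\top}A\bar x_1\le\nu .$$
Against unsupported vertices, $z_0^\circ$ concedes strictly less than $\nu$. The same reasoning applies to the other player. Hence $z'=(1-\eta)z^\circ+\eta\bar x$ is an NE for some small $\eta>0$.

By (8), the bounded sequences $\Phi_t(z^\circ)$ and $\Phi_t(z')$ are nondecreasing. By linearity, $\Phi_t(\bar x)$ converges. Therefore so does
$$H_t=\sum_{I\in U}\ \sum_{w\in\{\theta,\omega\}}\Big(\|w_I^t\|\,\|\bar x(I)\|-\langle w_I^t,\bar x(I)\rangle\Big).$$
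Along a subsequence with $x^t\to\bar x$, both $\sigma^t(I)$ and $r^t(I)$ tend to $\bar x(I)/\pi^{\bar x}(I)$ whenever $\pi^{\bar x}(I)>0$. So the limit of $H_t$ is zero.

Every summand of $H_t$ is nonnegative, and $\|\theta_I^t\|\ge\|\theta_I^1\|>0$. Thus $\sigma^t(I)\to\bar x(I)/\pi^{\bar x}(I)$ along the whole sequence whenever $\pi^{\bar x}(I)>0$. Induction from the root gives $x^t\to\bar x$. The averages have the same limit, so part 2 shows that $\bar x$ is an NE. This proves part 1.

Finally, every NE $z$ has $\Psi(z,z^\circ)=0$. Under the hypothesis of part 3, (7) therefore shows that $U$ contains all infosets. Then (8) gives $\mathrm{Gap}(x^t)\lesssim\|\Delta\theta^t\|+\|\Delta\omega^t\|$, which is square-summable. ∎

## C Proof of Useful Lemmas

Throughout, $G\ge1$ bounds the norms of all instantaneous regrets.

### C.1 Proof of Lemma 4.3

Coordinatewise, $p^t=\max(m^t,-\theta^t)$. Thus $p^t\ge m^t$ and $(p_a^t)^2\le m_a^tp_a^t$. Since $p_a^t=m_a^t$ whenever $\theta_a^{t+1}>0$, and $\langle m^t,\theta^t\rangle=0$, we have
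$$\langle p^t,\theta^{t+1}\rangle=\langle m^t,\theta^{t+1}\rangle=\langle m^t,p^t\rangle .$$
Part (a) follows by expanding $R_t^2=\|\theta^{t+1}-p^t\|^2$.

For (b), part (a) gives $s_t^2\le1-R_t^2/R_{t+1}^2$. Also, $\langle\theta^{t+1},\theta^t\rangle\ge\langle\theta^t+m^t,\theta^t\rangle=R_t^2$, so $\|\Delta(\theta^t/R_t)\|^2\le2(1-R_t/R_{t+1})$. Apply $1-u\le-\log u$ to both bounds. The last claim follows from
$$\Delta\sigma^t=\big(p^t-\langle p^t,\mathbf 1\rangle\sigma^t\big)/\|\theta^{t+1}\|_1 .$$

For (c), part (a) bounds the sum by $\int_{\Lambda^2}^\infty u^{-k/2}\,du$. ∎

### C.2 Proof of Lemma 4.4

Fix $t$ and $I$. For any distribution $\tau$ on $A(I)$,
$$\langle m+n,\tau\rangle=\langle v-\mu e,\tau-\sigma\rangle+\mu\langle e,\tau-r\rangle=\langle v,\tau\rangle-y+\tfrac\mu2\|e\|^2 .$$
Choose $\tau$ with $z(I)=\pi^z(I)\tau$, multiply by $\pi^z(I)$, and sum over $I$. The recursion for $v$ telescopes to
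$$\sum_I\big(\langle v(I),z(I)\rangle-\pi^z(I)y(I)\big)=c-\langle\ell,z\rangle,$$
where $c$ does not depend on $z$. Setting $z=x$ gives $c=\langle\ell,x\rangle+\frac\mu2\sum_I\pi^x(I)\|e(I)\|^2$. ∎

### C.3 Proof of Lemma 4.5

Drop the index $I$. Write $R_t=\|\theta^t\|$, $S_t=\|\omega^t\|$, $\phi^t=\theta^t/R_t$, $\psi^t=\omega^t/S_t$ and $\delta^t=\phi^t-\psi^t$. Put $\bar W=G^2+W$.

**Step 1: disagreement moves the reference.** At a fixed time, let $a$ maximize $e$, let $a'$ minimize it, and put $u=-e_{a'}$. The entries of $e$ sum to zero, so $\|e\|\le2du$. Moreover,
$$n_a\ge0\ge n_{a'},\qquad n_a-n_{a'}\ge\mu u,\qquad\omega_{a'}=\|\omega\|_1r_{a'}\ge S_1u .$$
Either $\Delta\omega_a=n_a\ge\mu u/2$, or $|\Delta\omega_{a'}|=\min(|n_{a'}|,\omega_{a'})\ge\min(\mu/2,S_1)u$. Hence $\|e^t\|\lesssim\|\Delta\omega^t\|$.

Since $\|\delta^t\|\le2\sqrt d\,\|e^t\|$, Lemma 4.3(a) gives a constant $c_1\ge1/S_1$ such that
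$$\sum_{t<f}\|\delta^t\|^2\le(c_1S_f)^2\quad\text{for all }f.\tag{10}$$

**Step 2: phases.** Fix $\lambda\in(1,2]$ and $\kappa\in(0,1/2]$, to be chosen later. A phase starts at $b$ and ends at the first $f$ with $R_f\ge\lambda R_b$. The first phase starts at $1$, and each later phase starts where the previous one ends.

In Steps 2–4, consider a phase with $f\le T+1$ and
$$\kappa^2R_f\ge c_1S_f\sqrt{\bar W}.\tag{11}$$
Then $G\le\sqrt{\bar W}\le\kappa^2R_f$. Since $R_f\le\lambda R_b+G$,
$$R_f/R_b\le\lambda/(1-\kappa^2)\le8/3 .\tag{12}$$
Sums below run over $b\le t<f$ unless indicated. Put $\Gamma=R_f^2-R_b^2$, so that $\sum\|p^t\|^2\le\Gamma\le R_f^2$.

The increment $p^t$ jumps when an action is clipped. We smooth it by setting
$$L=\kappa R_f/\sqrt{\bar W}\ge1,\qquad\tilde p^t=\max(m^t,-\theta^t/L).$$
Coordinatewise, $\tilde p_a^tp_a^t\ge0$ and $|\tilde p_a^t|\le|p_a^t|$. We always have $|\Delta\tilde p_a^t|\le\max(|\Delta m_a^t|,|p_a^t|/L)$. If $a$ is active at neither $t$ nor $t+1$, then $\tilde p_a^t=p_a^t/L$ and $\tilde p_a^{t+1}=0$. Therefore
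$$\sum_{t=b}^{f-2}\|\Delta\tilde p^t\|^2\le W+\Gamma/L^2\le2\bar W/\kappa^2 .\tag{13}$$

**Step 3: smoothing loses little.** Let $E$ be the sum of $m_a^tp_a^t$ over pairs $(t,a)$ in the phase with $\theta_a^t<-Lm_a^t$. For scalars, define
$$Z(\theta,m)=m_-\min(\theta,Lm_-),\qquad m_-=\max(-m,0).$$
Replacing $\theta_a^t$ by $\theta_a^{t+1}$ never increases $Z(\cdot,m_a^t)$. For a pair counted in $E$, it decreases $Z$ by exactly $m_a^tp_a^t$.

Next, replacing $m_a^t$ by $m_a^{t+1}$ changes $Z(\theta_a^{t+1},\cdot)$ only if $a$ is active at $t$, in which case $m_a^t=p_a^t$. The derivative of $Z$ with respect to $m_-$ lies in $[0,2Lm_-]$. So the increase is at most $L(2|p_a^t||\Delta m_a^t|+|\Delta m_a^t|^2)$. Telescoping and Cauchy–Schwarz give
$$E\le L\big(G^2+2\sqrt{\Gamma W}+W\big)\le3LR_f\sqrt{\bar W}=3\kappa R_f^2 .$$
For pairs not counted in $E$, we have $m_a^t=p_a^t=\tilde p_a^t$. The identity in Lemma 4.3(a) now gives
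$$\Gamma\le\sum\langle\tilde p^t,p^t\rangle+2E\le\sum\langle\tilde p^t,p^t\rangle+6\kappa R_f^2 .\tag{14}$$

**Step 4: the reference norm grows.** Decompose
$$\frac{p^t}{R_{t+1}}=\Delta\psi^t+\Delta\delta^t+\frac{R_{t+1}-R_t}{R_{t+1}}\phi^t .$$
Take the inner product with $\tilde p^t$ and sum. With $D=2\log(S_f/S_b)$, the three terms are bounded as follows.

- The first is at most $\sqrt{\Gamma D}$, by Lemma 4.3(b) for $\omega$.
- The second is at most $4G+c_1S_f\sqrt{2\bar W}/\kappa\le4G+\sqrt2\,\kappa R_f$, by summation by parts, (10), (13) and (11).
- The third is at most $G\log(R_f/R_b)\le G$, by (12).

Since $\langle\tilde p^t,p^t\rangle\ge0$ and $5G+\sqrt2\,\kappa R_f\le4\kappa R_f$, inequality (14) becomes
$$\Gamma\le R_f\sqrt{\Gamma D}+10\kappa R_f^2\le\tfrac12\Gamma+\tfrac12R_f^2D+10\kappa R_f^2 .$$
Using $\Gamma/R_f^2\ge1-\lambda^{-2}$, we obtain
$$\log(S_f/S_b)\ge\tfrac12(1-\lambda^{-2})-10\kappa .\tag{15}$$

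**Step 5: conclusion.** As $\lambda\downarrow1$, the ratio of $\log\lambda$ to $(1-\lambda^{-2})/2$ tends to $1$. We can therefore choose $\lambda$, and then $\kappa$, so that
$$\log\frac{\lambda}{1-\kappa^2}\le(1+\varepsilon)\Big(\tfrac12(1-\lambda^{-2})-10\kappa\Big).$$
If a phase satisfies (11), then (12) and (15) give $R_f/S_f^{1+\varepsilon}\le R_b/S_b^{1+\varepsilon}$. If it violates (11), then $R_f/S_f^{1+\varepsilon}\lesssim\sqrt{\bar W}$ directly. By induction, the latter bound holds at every phase endpoint with a uniform constant. An unfinished last phase costs at most a factor $\lambda$. ∎

### C.4 Proof of Lemma 4.6

Consider all $2|\mathcal I_i|$ learners of the player. For $t<T$, define
$$\xi_t=\|\Delta\ell^t\|+\sum_{\text{learners}}(s_t+s_{t+1}).$$
This sequence is bounded. Lemma 4.3(a) and (c), with $k=4$, give $\sum_ts_t^4\lesssim1$ for each learner. Hence
$$\sum_{t<T}\xi_t^4\lesssim1+V_T .\tag{16}$$
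Each instantaneous regret is a polynomial in $(\ell^t,\sigma^t,r^t)$, so its change from $t$ to $t+1$ is $O(\xi_t)$.

For the given infoset $I$, set $B=\lceil R_I\rceil+2$ and $\Lambda=B^4$.

**Step 1: learners with large regrets have smooth gains.** Take any learner, in the notation of Lemma 4.3. Put $N_t=\|\theta^t\|_1$ and $h_t=\langle m^t,p^t\rangle^{1/2}$. Its one-step gain is
$$g_t=\langle m^t,\Delta\sigma^t\rangle=h_t^2/N_{t+1},$$
and $0\le g_t\lesssim s_t$. Let $\hat g_t=g_t$ if $R_t\ge\Lambda$, and $\hat g_t=0$ otherwise. We claim that
$$\sum_t(g_t-\hat g_t)^2\lesssim\log\Lambda,\quad\hat g_t\lesssim\frac1\Lambda,\quad\sum_t\hat g_t^4\lesssim\frac1{\Lambda^2},\quad\sum_{t<T}(\Delta\hat g_t)^2\lesssim\frac{1+V_T}{\sqrt\Lambda}.\tag{17}$$
The first three bounds follow from Lemma 4.3(b), (a) and (c), respectively.

For the last, observe that
$$\sqrt{m_a^{t+1}p_a^{t+1}}\le\sqrt{m_a^tp_a^t}+|\Delta m_a^t| .$$
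If $a$ is active at $t$, this holds because $\sqrt{m_a^tp_a^t}=|m_a^t|$. Otherwise, $m_a^t\le0$ and the left side equals $[m_a^{t+1}]^+$. Thus $h_{t+1}\le h_t+O(\xi_t)$.

Also, $N_{t+1}/N_{t+2}\le1+\sqrt d\,s_{t+1}$. It follows that $N_{t+1}g_{t+1}\le(h_t+O(\xi_t))^2$, and so
$$[g_{t+1}^2-g_t^2]^+\lesssim(h_t^3\xi_t+\xi_t^4)/R_{t+1}^2 .$$
Sum over $t<T$ with $R_t\ge\Lambda$. By Hölder's inequality, (16), and Lemma 4.3(c) with $k=8/3$, the sum is
$$\lesssim\Big(\sum\xi_t^4\Big)^{1/4}\Big(\sum\frac{h_t^4}{R_{t+1}^{8/3}}\Big)^{3/4}+\frac{1+V_T}{\Lambda^2}\lesssim\frac{1+V_T}{\sqrt\Lambda}.$$
The initial value of $\hat g_t^2$ and its jump when $R_t$ first reaches $\Lambda$ are $O(\Lambda^{-2})$. The total variation of a nonnegative sequence is at most its initial value plus twice the sum of its upward jumps. Since $(\Delta\hat g_t)^2\le|\Delta(\hat g_t^2)|$, this proves (17).

**Step 2: splitting the variation.** Let $g_t^\theta(J)$ and $g_t^\omega(J)$ be the gains of the two learners at $J$. Expanding (4) gives
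$$\Delta y^t(J)=\langle\Delta v^t(J),\sigma^{t+1}(J)\rangle+g_t^\theta(J)+g_t^\omega(J)-\tfrac\mu2\|\Delta e^t(J)\|^2 .$$
Unrolling down the tree yields
$$\Delta y^t(J)=\sum_{J'\succeq J}\pi^{t+1}(J'\mid J)\big(g_t^\theta(J')+g_t^\omega(J')\big)+O\big(\|\Delta\ell^t\|+\xi_t^2\big).$$
Here $J'$ ranges over $J$ and its descendants, and $\pi^{t+1}(J'\mid J)$ is the product of the probabilities $\sigma^{t+1}$ along the path from $J$ to $J'$.

Fix $a\in A(I)$. Write $m_t=m^t(I,a)$ and $p_t=\Delta\theta_I^t(a)$. By (4), $m_t$ equals
$$-\ell^t(I,a)+\sum_{J\in C(I,a)}y^t(J)-y^t(I)$$
plus a polynomial in $\sigma^t(I)$ and $r^t(I)$ alone. By Lemma 4.3(b), the squared increments of that polynomial sum to $O(\log(2+R_I+S_I))$.

For $t<T$, split $\Delta m_t=\alpha_t+\beta_t$, where $\beta_t$ collects the terms $\pm\pi^{t+1}(J'\mid J)\hat g_t$. The coefficients $\pi^{t+1}(J'\mid J)$ change by $O(\xi_t)$ in one step, and $\sum\hat g_t^2\xi_t^2\lesssim(1+V_T)/\Lambda$ by Cauchy–Schwarz. Thus (16) and (17) give
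$$\sum\alpha_t^2\lesssim1+V_T+\log(2+R_I+S_I),\qquad|\beta_t|\lesssim B^{-4},\qquad\sum(\Delta\beta_t)^2\lesssim\frac{1+V_T}{B^2}.\tag{18}$$

**Step 3: the smooth part is small at active times.** Suppose $a$ is active at $t$, with $B<t\le T-B$. Then $m_t=p_t$, while $m_j\le p_j$ at all times. Therefore
$$\sum_{j=t}^{t+B-1}\Delta m_j\le|p_{t+B}|+|p_t|,\qquad\sum_{j=t-B}^{t-1}\Delta m_j\ge-|p_{t-B}|-|p_t| .$$
The first inequality bounds $\beta_t$ from above, and the second bounds it from below. Together they give
$$|\beta_t|\le\frac{|p_{t-B}|+|p_t|+|p_{t+B}|}{B}+\frac1B\sum_{j=t-B}^{t+B-1}|\alpha_j|+\sum_{j=t-B}^{t+B-2}|\Delta\beta_j| .$$
Square, apply Cauchy–Schwarz, and sum over these times. Use $\sum p_t^2\le R_I^2\le B^2$, and bound the at most $2B$ remaining times by the maximum of $\beta_t^2$. This gives
$$\sum_{t<T:\ a\text{ active at }t}\beta_t^2\lesssim1+\sum\alpha_t^2+B^2\sum(\Delta\beta_t)^2+B\max_t\beta_t^2 .$$
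The same bound holds for the times at which $a$ is active at $t+1$. Indeed, $\beta_t^2\le2\beta_{t+1}^2+2(\Delta\beta_t)^2$ for $t<T-1$, and the maximum covers $t=T-1$. Apply (18) and sum over $a$. ∎

## D Proof of Theorem 5.1

In rock-paper-scissors, $A^\top=-A$ and $A\mathbf 1=0$. The two players therefore have identical trajectories. Write $Q_T=\sum_{t\le T}\|e^t\|^2$ and $R_t=\|\theta^t\|$.

We have $e^{t+1}=(1-\eta_t)e^t+\Delta\sigma^t$ and $0<\eta_{t+1}\le\eta_t\le1$. Convexity of the squared norm gives
$$\eta_{t+1}\|e^{t+1}\|^2\le\eta_t\|e^t\|^2-\eta_t^2\|e^t\|^2+\|\Delta\sigma^t\|^2 .$$
Sum this, using $e^1=0$, Lemma 4.3(b) and $2(1+\sqrt3)^2<16$:
$$16\log(1+Q_T/16)\le\sum_{t\le T}\eta_t^2\|e^t\|^2\le\sum_{t\le T}\|\Delta\sigma^t\|^2\le16\log(R_{T+1}/K).$$
Hence $16+Q_T\le16R_{T+1}/K$.

Next, since $\mathbf 1^\top A=0$ and $\langle A\sigma^t,\sigma^t\rangle=0$,
$$\langle m^t,\mathbf 1\rangle=3\mu\langle e^t,\sigma^t\rangle\le3\mu\Big(\|e^t\|^2+\frac{\|r^{t+1}\|^2-\|r^t\|^2}{2\eta_t}\Big).$$
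For any $b\le T+1$, summation by parts gives
$$\sum_{t=b}^T\langle m^t,\mathbf 1\rangle\le3\mu\Big(Q_T+\frac1{2\eta_T}\Big)\le6\mu(16+Q_T)\le\frac{96\mu}{K}R_{T+1}\le0.08\,R_{T+1}.$$

Let $b\le T+1$ be the last time at which $\theta^b$ has a zero coordinate. Such a time exists because $\theta^1$ has one. Then $\|\theta^b\|_1\le\sqrt2R_b$, and no update from $b$ to $T$ is clipped. Therefore
$$\|\theta^{T+1}\|_1\le(\sqrt2+0.08)R_{T+1}\le\tfrac32R_{T+1}.$$
It follows that $\|\sigma^{T+1}\|=R_{T+1}/\|\theta^{T+1}\|_1\ge2/3$. ∎
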